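\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{Limits of State-Independent Contraction Certificates: A Sharp Law for Fixed-Degree Polynomial Metrics and a Barrier for Semialgebraic Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction-certified sampling-based model predictive control (CS-MPC) verifies a nonlinear closed loop from a norm bound on its Jacobian deviation, using a metric that depends on time but not on the state. We ask what fraction of a tolerable deviation such a metric can certify when its conditioning is bounded uniformly in the horizon. Suppose that the deviation is tolerated with decay rate $\rho$ in a fixed dimension $n\ge2$, and let $\Lambda=\log(1/(1-\rho))\to\infty$. We construct periodic systems on which no polynomial metric of a given degree certifies more than a fraction $O(\Lambda^{1-n})$. We prove that a closed-form quadratic metric always certifies a fraction $\Omega(\Lambda^{1-n})$, so this order is exact. For $n\ge3$, we also limit every family of semialgebraic metrics of bounded complexity to $O(\Lambda^{2-n})$. In comparison, the tests used in CS-MPC certify at most $16(1-\rho)$ on a three-state example.
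\end{abstract}

\section{Introduction}
A robot that tracks a planned trajectory needs a feedback that works throughout a neighborhood of the plan. Contraction theory~\cite{ls} certifies this property through a metric in which the closed-loop Jacobian shrinks every vector. CS-MPC~\cite{nakka} builds its rollout and tracking bounds on such a certificate. It computes one matrix $M_k$ per time step from a Riccati recursion, bounds the deviation of the Jacobian from its value on the reference, and combines the two in an eigenvalue-ratio test. The deviation that passes this test determines the size of the certified domain. A failed test can have three causes: the system may be unstable, the test may be loose, or no metric of the chosen form may exist.

In this work, we measure the last two effects. We start from a deviation under which the system is known to decay at a rate $\rho$, and we determine the fraction of it that can be certified in the worst case. Throughout, the metrics are independent of the state and their conditioning is uniform in the horizon. We write $n$ for the state dimension and $\Lambda=\log(1/(1-\rho))$.

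Our contributions are the following:
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item For $n\ge2$ and $\Lambda\ge6n\log(4d)$, we construct a system on which no polynomial metric of degree $d$ certifies the fraction $\log(4d)(6n/\Lambda)^{n-1}$ (Theorem~\ref{thm:poly}). The loss is therefore unbounded already in the plane.
\item For $n\ge3$ and $\Lambda\ge18n\log(11D)$, we construct a system on which no semialgebraic metric of complexity $D$ certifies the fraction $3\log(11D)(6n/\Lambda)^{n-2}$ (Theorem~\ref{thm:semi}). This covers polytopic and piecewise-quadratic metrics.
\item We give a closed-form quadratic metric that always certifies the fraction $c_n(1+\Lambda)^{1-n}$ (Theorem~\ref{thm:upper}). For fixed $n$ and $d$, this matches a) up to a constant.
\item For $\rho\ge3/4$, we give a stationary three-state example on which the tests of~\cite{nakka} certify at most $16(1-\rho)$, however the metric is chosen (Proposition~\ref{prop:test}).
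\end{enumerate}

\subsection{Related Work}
Quadratic certificates for norm-bounded uncertainty are equivalent to a small-gain condition in the time-invariant case~\cite{kpz}, and stability radii of time-varying systems are studied in~\cite{hip}. Megretski~\cite{meg} asked whether the circle criterion is sharp up to a constant and posed a related question about circulant matrices, which has a negative answer~\cite{rump,meg2}. Treil~\cite{treil} proved that the gap between the complex structured singular value and its scaling bound is unbounded. These gaps arise as the size of a matrix grows. We keep the state dimension fixed and obtain matching bounds in the decay rate.

Nonquadratic contraction metrics are developed in~\cite{fs}. For switched linear systems, stability implies no bound on the degree of a polynomial Lyapunov function~\cite{mbc}, or on the number of pieces of a polytopic or piecewise-quadratic one~\cite{aj}. Those results concern a certificate for the whole uncertainty set. Our obstructions persist when the uncertainty is shrunk by a factor that tends to zero and the metric is chosen anew at every step.

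Two of our ideas come from complexity theory. The examples use amplification by alternating AND--OR formulas~\cite{ms,valiant}, whose depth-two case is the Tribes function~\cite{bl}. The positive result uses width reduction by restrictions, which was developed for the coin problem~\cite{bv,stein} and for the Fourier growth of read-once branching programs~\cite{svw}. For width $w$ and length $N$, the first-level Fourier mass is $O(\log N)^{w-2}$~\cite{svw}, and polylogarithmic growth holds at all levels~\cite{chrt}. Those bounds concern stochastic matrices. Proposition~\ref{prop:paths} is an analog for rank-one perturbations in arbitrary norms, where a loss of volume replaces the collision of two states.

\subsubsection*{Organization} Section~\ref{sec:problem} defines the certified fraction, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:method} constructs the quadratic metric. Section~\ref{sec:lower} gives the three examples, and Section~\ref{sec:end} concludes.

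\section{Problem Description}\label{sec:problem}
In this section, we formalize the verification task. The feedback gain is fixed, and the closed loop $x_{k+1}=F_k(x_k)$ has the Jacobian $J_k(x)$ on a convex domain in $\R^n$. As in~\cite[Assumption~2]{nakka}, the verifier knows the reference Jacobian $\Phi_k$ and a bound $\|J_k(x)-\Phi_k\|_2\le\Delta_k$. We call $(\Phi_k,\Delta_k)_{k\ge0}$ a \emph{model}.

\begin{definition}[Stable model]
For $\rho\in(0,1)$, a model is \emph{$\rho$-stable} if there is $C\ge1$ such that
\begin{equation}\label{eq:stable}
\|(\Phi_{t-1}+E_{t-1})\cdots(\Phi_s+E_s)\|_2\le C\rho^{t-s}
\end{equation}
for all $s\le t$ and all real matrices with $\|E_k\|_2\le\Delta_k$.
\end{definition}

Averaging the Jacobian along a segment shows that any two trajectories that remain in the domain then converge at the rate $\rho$. We set $\eta:=1-\rho$ and $\Lambda:=\log(1/\eta)$.

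\begin{definition}[Certified fraction]\label{def:cert}
A \emph{metric} is a function $V:\R^n\to[0,\infty)$ with $V(\lambda x)=|\lambda|V(x)$. A class of metrics \emph{certifies the fraction} $\theta$ of a model if there are $\beta<1$ and $0<\underline v\le\overline v$ with the following property. For every $N$, the class contains $V_0,\ldots,V_N$ with $\underline v\|x\|_2\le V_k(x)\le\overline v\|x\|_2$ and
\begin{equation}\label{eq:cert}
V_{k+1}((\Phi_k+E)x)\le\sqrt\beta\,V_k(x)
\end{equation}
for all $k<N$, all $x$, and all $\|E\|_2\le\theta\Delta_k$.
\end{definition}

Uniformity in $N$ is needed, since otherwise a rapidly shrinking multiple of $\|x\|_2$ certifies any model. We consider three classes.
\begin{itemize}
\item A \emph{quadratic} metric is $V(x)=\sqrt{x^\top Mx}$, as in~\cite[Definition~2]{nakka}.
\item A metric has \emph{degree} $d$, for even $d\ge2$, if $V^d$ is a homogeneous polynomial. Quadratic metrics belong to this class for every even $d$.
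\item A metric has \emph{complexity} $D$ if $\{V\le1\}$ is a Boolean combination of inequalities in polynomials whose degrees sum to at most $D$.
\end{itemize}
Convexity is not required.

\begin{problem}
For each class, find the largest fraction that it certifies for every $\rho$-stable model in dimension $n$.
\end{problem}

\section{Preliminaries}\label{sec:prelim}
In this section, we introduce the path sums used to analyze the quadratic metric. Linear functionals are written as row vectors and carry the dual norm.

\subsection{Extremal Norms and Spanning Sets}
For a $\rho$-stable model, let $\|x\|_k$ be the supremum of $\rho^{k-t}\|(\Phi_{t-1}+E_{t-1})\cdots(\Phi_k+E_k)x\|_2$ over $t\ge k$ and the admissible perturbations. This standard construction~\cite{rs} gives norms with
\begin{equation}\label{eq:extremal}
\begin{gathered}
\|x\|_2\le\|x\|_k\le C\|x\|_2,\\
\|(\Phi_k+E_k)x\|_{k+1}\le\rho\|x\|_k.
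\end{gathered}
\end{equation}
We also use Auerbach's lemma: every nonempty compact set $\mathcal K$ in an $n$-dimensional space contains $v_1,\ldots,v_n$ such that
\begin{equation}\label{eq:span}
\max_{v\in\mathcal K}|cv|\le\sum_{l=1}^n|cv_l|\quad\text{for every functional }c.
\end{equation}
Indeed, choose in $\mathcal K$ a basis of its span with the largest absolute determinant, and apply Cramer's rule.

\subsection{Chains and Path Sums}
\begin{definition}[Chain]
A \emph{chain} of dimension $n$ and length $N$ consists of $n$-dimensional real normed spaces $X_0,\ldots,X_N$, nominal maps $A_k:X_k\to X_{k+1}$, and disjoint finite sets $I_k$ of \emph{channels}. A channel $i\in I_k$ is a map $b_ic_i$ with $b_i\in X_{k+1}$ and $c_i\in X_k^*$. We require that $\|A_k+\sum_{i\in I_k}\delta_ib_ic_i\|\le1$ whenever $|\delta_i|\le1$, or equivalently,
\begin{equation}\label{eq:chain}
yA_kx+\sum_{i\in I_k}|yb_i|\,|c_ix|\le\|y\|\,\|x\|.
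\end{equation}
The \emph{activity} of step $k$ is $\sum_{i\in I_k}\|b_i\|\|c_i\|$.
\end{definition}

A \emph{path} $\pi$ selects at most one channel at each step, and $|\pi|$ is the number of selected channels. Let $T_\pi:X_0\to X_N$ be the product that uses the selected channel where there is one and $A_k$ elsewhere. It has rank at most one if $\pi\ne\emptyset$. Define
\begin{equation}
W_\theta(x,y):=\sum_\pi\theta^{|\pi|}|yT_\pi x|,
\end{equation}
and let $W_\theta$ be its supremum over $\|x\|,\|y\|\le1$. The next two lemmas are proved in the Appendix.

\begin{lemma}[Simultaneous excitation]\label{lem:excite}
Let $\kappa_n:=36^{-n}$. For any vectors $b_1,\ldots,b_m$ in an $n$-dimensional space, there is a random $\sigma\in[-1,1]^m$, with the same law as $-\sigma$, such that
\[
\E\Big|\sum_{j\le t}\sigma_j\,cb_j\Big|\ge\kappa_n\sum_{j\le t}|cb_j|
\]
for every $t$ and every functional $c$.
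\end{lemma}

\begin{lemma}[Activity costs volume]\label{lem:volume}
There is $\gamma_n>0$ such that every step of an $n$-dimensional chain, with activity $a$ and nominal map $A$, satisfies $a\le n^2$ and $\vol(A\mathcal B)\le e^{-\gamma_na}\vol(\mathcal B')$. Here $\mathcal B$ and $\mathcal B'$ are the unit balls before and after the step.
\end{lemma}

\section{Main Algorithm: A Closed-Form Contraction Metric}\label{sec:method}
In this section, we construct a quadratic metric and then bound its conditioning uniformly in the horizon.

\subsection{Metric Synthesis}
Algorithm~\ref{alg} uses one forward and one backward scalar recursion, whose outputs act as the weights in a Schur test. It takes $O(N^2)$ matrix products and norm evaluations. We use the convention $0/0=0$.

\begin{algorithm}[t]
\caption{Closed-form contraction metric}\label{alg}
\begin{algorithmic}[1]
\Require Model, rate $\rho$, fraction $\theta$, horizon $N$
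\State $\Psi_{t,s}\gets\rho^{-(t-s)/2}\Phi_{t-1}\cdots\Phi_s$ for $0\le s\le t\le N$
\State $\psi_{t,s}\gets\|\Psi_{t,s}\|_2$ and $\epsilon_k\gets\theta\Delta_k/\sqrt\rho$
\State $\epsilon_{-1},f_{-1},g_{N+1}\gets0$
\For{$t=0,\ldots,N$}
\State $f_{t,k}\gets\sum_{s=0}^k\psi_{t,s}(1+\epsilon_{s-1}f_{s-1})$ for $k\le t$
\State $f_t\gets f_{t,t}$
\EndFor
\For{$k=N,\ldots,0$}
\State $g_k\gets\sum_{t=k}^N(1+\epsilon_tg_{t+1})\psi_{t,k}$
\State $M_k\gets\sum_{t=k}^N(1+\epsilon_tg_{t+1})\Psi_{t,k}^\top\Psi_{t,k}/f_{t,k}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Contraction of the closed-form metric]\label{prop:metric}
The output satisfies $f_k^{-1}I\preceq M_k\preceq g_kI$ and
\[
(\Phi_k+E)^\top M_{k+1}(\Phi_k+E)\preceq\rho M_k
\]
for all $k<N$ and $\|E\|_2\le\theta\Delta_k$.
\end{proposition}
\begin{IEEEproof}
The term $t=k$ gives the lower bound, and $f_{t,k}\ge\psi_{t,k}$ gives the upper bound. Let $\|x\|_2=1$ and $v=(\Phi_k+E)x/\sqrt\rho$. For $t>k$, we have
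\begin{align*}
\|\Psi_{t,k+1}v\|_2&\le\|\Psi_{t,k}x\|_2+\psi_{t,k+1}\epsilon_k,\\
f_{t,k+1}&=f_{t,k}+\psi_{t,k+1}(1+\epsilon_kf_k).
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\frac{\|\Psi_{t,k+1}v\|_2^2}{f_{t,k+1}}\le\frac{\|\Psi_{t,k}x\|_2^2}{f_{t,k}}+\frac{\psi_{t,k+1}\epsilon_k^2}{1+\epsilon_kf_k}.
\]
Multiplying by $1+\epsilon_tg_{t+1}$ and summing over $t>k$ gives
\[
v^\top M_{k+1}v-x^\top M_kx\le\frac{g_{k+1}\epsilon_k^2}{1+\epsilon_kf_k}-\frac{1+\epsilon_kg_{k+1}}{f_k},
\]
and the right-hand side is negative.
\end{IEEEproof}

\subsection{Bounds on the Path Sum}
The numbers $f_k$ and $g_k$ are sums of absolute values over paths, whereas stability only controls signed sums. The following lemma compares the two on a window of limited activity.

\begin{lemma}[Path sum on a window]\label{lem:window}
If a chain has total activity at most $\bar a$, and $L\ge1$ is an integer, then $W_\theta\le1+2^{-L}$ for $\theta=\kappa_n/(80(\bar a+L))$.
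\end{lemma}
\begin{IEEEproof}
By continuity, we may perturb and slightly scale down the steps so that every $A_k$ is invertible. Discard the zero channels, normalize $\|c_i\|=1$, and let $a_i=\|b_i\|$. Fix $\|x\|,\|y\|\le1$, with the sign of $y$ chosen so that $yT_\emptyset x\ge0$. For $i\in I_t$ and $j\in I_s$, define
\begin{align*}
p_i&=c_iA_{t-1}\cdots A_0x,\qquad q_j=yA_{N-1}\cdots A_{s+1}b_j,\\
G_{ij}&=c_iA_{t-1}\cdots A_{s+1}b_j\quad\text{if }s<t,
\end{align*}
and $G_{ij}=0$ otherwise. Then $|p_i|\le1$ and $|G_{ij}|,|q_j|\le a_j$. Treating $q$ as a row and taking absolute values entrywise,
\begin{equation}\label{eq:neumann}
W_\theta(x,y)=yT_\emptyset x+\theta|q|\sum_{r\ge0}(\theta|G|)^r|p|.
\end{equation}
Suppose that $z=p+Gu$ and $|u|\le|z|$. With $\delta_i=u_i/z_i$, induction on time shows that channel $i$ reads $z_i$ along the trajectory from $x$. Hence
\begin{equation}\label{eq:output}
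qu\le1-yT_\emptyset x.
\end{equation}

We build a random $u$ of this kind in stages $l=1,\ldots,L$, starting from $z^0=p$. Let $S_l$ be the set of channels not selected earlier that have $|z_i^{l-1}|>2^{-l}$, and let $\omega_l=1+\sum_{i\in S_l}a_i$. Order the vectors $b_i$, $i\in S_l$, by time, and pull them back to $X_0$ with the inverse nominal maps. Draw $\sigma^l$ from Lemma~\ref{lem:excite} for these vectors, extend it by zero, and set
\[
u^l=\frac{2^{-l}\sigma^l}{8\omega_l},\qquad z^l=z^{l-1}+Gu^l.
\]
Let $u=\sum_lu^l$ and $z=z^L$. Stage $l$ changes each coordinate by at most $2^{-l}/8$. For $i\in S_l$, it follows that $2^{-l}<|z_i^{l-1}|\le\frac94\,2^{-l}$, and so
\[
|u_i|\le\tfrac34\,2^{-l}\le|z_i|\le\tfrac52\,2^{-l}.
\]
A channel that is never selected has $u_i=0$ and $|z_i|\le\varepsilon:=2^{1-L}$. Thus~\eqref{eq:output} holds surely. Put $\tau_i=2^{-l}$ on $S_l$ and $\tau_i=0$ on the remaining channels, and let $v=\frac52\E\tau+\varepsilon\mathbf1$. Then $v\ge\E|z|\ge|p|$.

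Let $h$ be $q$ or a row of $G$, and let $Y_l=Y_0+h(u^1+\cdots+u^l)$ for a constant $Y_0$. This is a martingale with conditionally symmetric increments. If $\E_l$ denotes the expectation given the stages before $l$, then
\[
\E_l|Y_L|\ge\E_l|Y_l|\ge\E_l|hu^l|\ge\frac{\kappa_n2^{-l}}{8\omega_l}\sum_{j\in S_l}|h_j|.
\]
The weight $\omega_l$ is determined by those stages, and $\sum_l\omega_l\le\bar a+L$. We multiply by $\omega_l$, sum over $l$, and take expectations to obtain
\begin{equation}\label{eq:mart}
\E|Y_L|\ge4\theta|h|(v-\varepsilon\mathbf1)\ge4\theta|h|v-\varepsilon.
\end{equation}
For row $i$ of $G$ and $Y_0=p_i$, this gives $4\theta(|G|v)_i\le v_i+\varepsilon\le2v_i$. Therefore $|p|+\theta|G|(2v)\le2v$, and iteration yields $\sum_r(\theta|G|)^r|p|\le2v$. For $h=q$ and $Y_0=0$, we use $\E[qu]=0$ and~\eqref{eq:output} to get
\[
2\theta|q|v\le\E\max\{qu,0\}+2^{-L}\le1-yT_\emptyset x+2^{-L}.
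\]
Substitution in~\eqref{eq:neumann} completes the proof.
\end{IEEEproof}

We now remove the limit on the activity, at the price of one logarithm for each dimension after the first.

\begin{proposition}[Path sum of a chain]\label{prop:paths}
There are $\xi_n\in(0,1]$ and $C_n\ge1$ such that, for $N\ge3$, every chain of dimension $n$ and length at most $N$ satisfies $W_\theta\le C_n$ for $\theta\le\xi_n(\log N)^{1-n}$.
\end{proposition}
\begin{IEEEproof}
For $n=1$, the sum $W_1$ factors over the steps, and each factor is at most one by~\eqref{eq:chain}. Let $n\ge2$, assume the claim for $n-1$, and set
\[
\theta_2=\frac{\xi_{n-1}(\log N)^{2-n}}{8n},\qquad\varepsilon=\frac{\theta_2}{N}.
\]
Fix $x$ and $y$ of norm one. We compose the last step with $v\mapsto(yv)v_0$, where $\|v_0\|=yv_0=1$. This preserves $W_\theta(x,y)$ and makes the last nominal map singular.

\emph{Step 1: making every nominal map singular.} Divide the chain into consecutive windows, closing a window as soon as its activity reaches $(n/\gamma_n)\log(1/\varepsilon)$. By Lemma~\ref{lem:volume}, each window has activity $O_n(\log N)$. Lemma~\ref{lem:window} with $L=\lceil\log_2N\rceil$ gives $\theta_1=\Omega_n(1/\log N)$ such that $W_{\theta_1}\le1+1/N$ on every window.

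The nominal product $T_\emptyset$ of a closed window has volume ratio at most $\varepsilon^n$, so $\|T_\emptyset v\|\le\varepsilon$ for some unit vector $v$. Choose $c$ with $\|c\|=cv=1$, and put $T'=(T_\emptyset v)c$. Then $\|T'\|\le\varepsilon$ and $T_\emptyset-T'$ is singular. For an unfinished last window, $T'=0$ has the same two properties.

Replace each window by a single step. Its nominal map is $T_\emptyset-T'$, and its channels are $T'/\theta_2$ and the maps $\theta_1^{|\pi|}T_\pi$ for the nonempty paths of the window. The left-hand side of~\eqref{eq:chain} is at most $1+3/N$ on unit vectors, so dividing each step by this number gives a chain. The triangle inequality and $\theta_2\le1$ show that its path sum $W'$ satisfies
\begin{equation}\label{eq:step1}
W_{\theta_1\theta_2}(x,y)\le e^3W'_{\theta_2}(x,y).
\end{equation}

\emph{Step 2: random restriction.} Let $\mathcal R$ contain each step of the new chain independently with probability $1/2$. Delete the channels outside $\mathcal R$. Merge each maximal run of $r$ consecutive steps of $\mathcal R$ into one step. Its nominal map is the nominal product of the run. Its channels are $n^{-r}T_\pi$ for the \emph{full} paths, which select a channel at all $r$ steps.

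We check that~\eqref{eq:chain} holds for a merged step. Number the steps of the run $1,\ldots,r$, and let $Z_k$ range over the maps $\sum_{i\in I_k}\delta_ib_ic_i$ with $|\delta_i|\le1$. Averaging the product of the maps $A_k+s_kZ_k$ over the signs with $s_1\cdots s_r=1$ gives $\|T_\emptyset+Z_r\cdots Z_1\|\le1$. It therefore suffices to prove that, for all $c$ and $v$,
\[
\sum_{\pi\text{ full}}|cT_\pi v|\le n^r\max_Z|cZ_r\cdots Z_1v|.
\]
This is trivial for $r=0$. For $r\ge1$, let $\mathcal K=\{Z_{r-1}\cdots Z_1v\}$. Induction and~\eqref{eq:span} bound the left-hand side by
\[
n^{r-1}\sum_{i\in I_r}|cb_i|\max_{z\in\mathcal K}|c_iz|\le n^r\max_{z\in\mathcal K}\sum_{i\in I_r}|cb_i||c_iz|,
\]
which is the required quantity.

A path $\pi$ appears in the restricted chain, scaled by $n^{-|\pi|}$, if $\mathcal R$ contains its steps and none of the other steps adjacent to them. This event has probability at least $8^{-|\pi|}$. Hence
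\begin{equation}\label{eq:step2}
W'_{\theta_2}(x,y)\le\E\,W^{\mathcal R}_{8n\theta_2}(x,y).
\end{equation}

\emph{Step 3: reducing the dimension.} Each step outside $\mathcal R$ is singular and has no channels, so its range lies in a subspace of dimension $n-1$. Between two consecutive such steps there is at most one merged step. These subspaces, with the induced norms, thus form a chain of dimension $n-1$, whose path sum at $8n\theta_2$ is at most $C_{n-1}$. At most one merged step remains at each end, and each multiplies the bound by at most $1+n^2$ by Lemma~\ref{lem:volume}. If $\mathcal R$ contains every step, the restricted path sum is at most one. Combining~\eqref{eq:step1} and~\eqref{eq:step2} proves the claim with $C_n=e^3(1+n^2)^2C_{n-1}$.
\end{IEEEproof}

\subsection{Horizon-Uniform Certification}
The following theorem applies the path-sum bound to the weights of Algorithm~\ref{alg}.

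\begin{theorem}[Fraction certified by quadratic metrics]\label{thm:upper}
There is $c_n>0$, depending only on $n$, such that for every $\rho$-stable model, Algorithm~\ref{alg} certifies the fraction $\theta=c_n(1+\Lambda)^{1-n}$ with $\beta=\rho$.
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:metric}, it suffices to bound $f_k$ and $g_k$ independently of $N$. Unrolling the recursions gives $f_t=\sum_{s\le t}\Gamma_{t,s}$ and $g_s=\sum_{t=s}^N\Gamma_{t,s}$, where
\[
\Gamma_{t,s}=\sum\psi_{t,k_r+1}\,\epsilon_{k_r}\,\psi_{k_r,k_{r-1}+1}\cdots\epsilon_{k_1}\psi_{k_1,s}.
\]
The sum is over $r\ge0$ and $s\le k_1<\cdots<k_r<t$, and the term $r=0$ is $\psi_{t,s}$.

The norms~\eqref{eq:extremal}, the maps $\Phi_k/\rho$, and the $n^2$ channels $\Delta_ke_ie_j^\top/(n\rho)$ form a chain on $[s,t]$. Since the spectral norm is at most the sum of the absolute entries,
\[
\Gamma_{t,s}\le\rho^{\frac{t-s}2}\sum_{i,j}W_{n\theta}(e_j,e_i^\top)\le n^2C\rho^{\frac{t-s}2}W_{n\theta}.
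\]
Let $N_0=3+\lceil4\log(nC_n)/\eta\rceil$, so that $nC_n\le\rho^{-N_0/4}$. Choose $c_n$ so that $n\theta\le\xi_n(\log N_0)^{1-n}$ for all $\rho$. On a block of at most $N_0$ steps, Proposition~\ref{prop:paths} and~\eqref{eq:span} for the dual ball give
\[
\sum_\pi(n\theta)^{|\pi|}\|T_\pi x\|\le nC_n\|x\|.
\]
These bounds multiply over consecutive blocks, so $W_{n\theta}\le nC_n\rho^{-(t-s)/4}$ on $[s,t]$. Consequently $f_k,g_k\le n^3CC_n/(1-\rho^{1/4})$.
\end{IEEEproof}

\begin{remark}[Use in CS-MPC]
The output satisfies~\cite[Definition~2]{nakka} on any domain where the Jacobian deviation is at most $\theta\Delta_k$. The overshoot $C$ affects the conditioning of the metric but not the certified fraction. The constant $c_n$ from the proof is very small. Proposition~\ref{prop:metric} holds for every $\theta$, however, so one can run the algorithm at a larger fraction and inspect $f_k$ and $g_k$.
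\end{remark}

\section{Lower Bounds on the Loss of Certification}\label{sec:lower}
In this section, we give three examples. The first two use an amplifier whose output stays in $[0,1]$ under the full uncertainty, yet varies by a large factor under a small fraction of it.

\subsection{Common Setup}
A \emph{program} is a sequence of $p$ linear steps on $\R^n$ that repeats periodically. Each step is either a fixed matrix or the uncertain step $x_1\gets\frac{1+\delta}2x_1$, with a new $\delta\in[-1,1]$ at every occurrence. An uncertain step is always the middle of its own three-step block $P_1$, whose other two steps are the identity. One marked time, not interior to such a block, divides the period into two parts.

A program is \emph{bounded} if the products of its consecutive steps are uniformly bounded. It suffices to check this for products of whole periods. The following lemma converts a program into a model.

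\begin{lemma}[From programs to models]\label{lem:embed}
For every bounded program and $\eta\le1/3$, there is a periodic $\rho$-stable model with constant $\Delta$ and the following property. If a class certifies a fraction $\theta\le1$ and $x_\circ\ne0$, then there are a metric $V$ in the class and $c>0$ such that:
\begin{enumerate}
\item[(i)] $V(x)\le ce^{4\eta p}$ if the first part of the period can take $x_\circ$ to $x$ using only $|\delta|\le\theta$;
\item[(ii)] $V(x)\ge c|\lambda|$ if the second part can take $x$ to $\lambda x_\circ$ using only $|\delta|\le\theta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $S_k(\delta)$ be the steps, let $C_0\ge1$ bound their products, and put $g=nC_0/\eta$. Define $H_k=\operatorname{diag}(h_k,1,\ldots,1)$, where $h_k=g$ just before an uncertain step, $h_k=1/g$ just after it, and $h_k=1$ otherwise. Set
\[
\Phi_k=\rho^2H_{k+1}S_k(0)H_k^{-1},\qquad\Delta=\rho^2/(2g^2).
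\]
The map $E\mapsto H_{k+1}^{-1}EH_k$ multiplies $E_{11}$ by $g^2$ at an uncertain step. In all other cases it multiplies an entry by at most $g$. For $\|E\|_2\le\Delta$, we therefore have
\[
H_{k+1}^{-1}(\Phi_k+E)H_k=\rho^2\bigl(S_k(E_{11}/\Delta)+R_k\bigr)
\]
with $\|R_k\|_2\le n/(2g)\le\eta/C_0$. Expanding a product of $t$ such factors in the $R_k$ bounds it by $C_0\rho^{2t}(1+\eta)^t\le C_0\rho^t$. Thus the model is $\rho$-stable.

Taking $E=\delta\Delta e_1e_1^\top$ at the uncertain steps and $E=0$ elsewhere reproduces the program exactly, up to the factor $\rho^2$ per step. For large $N$, the uniform bounds in Definition~\ref{def:cert} force a period $[s,s+p]$ with $V_s(x_\circ)\le e^{\eta p}V_{s+p}(x_\circ)$. Let $t$ be its marked time, and set $V=V_t$ and $c=\rho^{2(s+p-t)}V_{s+p}(x_\circ)$. Iterating~\eqref{eq:cert} on $[t,s+p]$ gives (ii). Iterating it on $[s,t]$ and using $\rho^{-2}\le e^{3\eta}$ gives (i).
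\end{IEEEproof}

We now define the amplifier for a parameter $w\ge2$. Given a routine $P_j$ that rescales $x_j$, let $Q_j$ repeat it $r_j$ times. Here $r_j$ is the least integer for which the factor $\bar u_j$ of $Q_j$ at $\delta\equiv0$ is at most $e^{-w}$. The routine $P_{j+1}$ has three stages:
\begin{enumerate}
\item copy $x_j\gets x_{j+1}$;
\item run $Q_j$;
\item in one step, set $x_{j+1}\gets x_{j+1}-x_j$ and $x_1,\ldots,x_j\gets0$.
\end{enumerate}
If $Q_j$ has the factor $u$, then $P_{j+1}$ multiplies $x_{j+1}$ by $1-u$. By induction, for all values of the uncertainty, $P_j$ and $Q_j$ multiply $x_j$ by a number in $[0,1]$, erase the lower coordinates, and preserve the higher ones.

\begin{lemma}[Amplification]\label{lem:amp}
We have $e^{-w}/2\le\bar u_j\le e^{-w}$, and $P_j$ has at most $3e^{2w(j-1)}$ steps. For $0\le K\le w/2$, the routine $Q_j$ attains every factor in $[\bar u_je^{-K},\bar u_je^K]$ using only $|\delta|\le K(2/w)^j$.
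\end{lemma}
\begin{IEEEproof}
By induction, the factor of $P_j$ at $\delta\equiv0$ lies in $[\frac12,1-\frac12e^{-w}]$. This gives the bounds on $\bar u_j$ and $r_j\le2we^w+1$. The length grows by a factor of at most $r_j+1\le e^{2w}$ per level.

For the last claim, we use the same $\delta$ in all steps. The routine $Q_1$ has the factor $\bar u_1e^s$ when $\delta=e^{s/r_1}-1$. Since $r_1\ge w$, we have $|\delta|\le2K/w$ for $|s|\le K$. Next, $Q_{j+1}$ has the factor $e^{-s}$ when $Q_j$ has the factor $e^{-\chi(s)}$, where $\chi(s)=-\log(1-e^{-s/r_{j+1}})$. In the required range we have $s\ge w/2$, so
\[
|\chi'(s)|=\frac1{r_{j+1}(e^{s/r_{j+1}}-1)}\le\frac1s\le\frac2w.
\]
The claim for $Q_j$, with $2K/w$ in place of $K$, completes the induction.
\end{IEEEproof}

In Examples 1 and 2 we take $w=\Lambda/(3n)$, so that $\eta=e^{-3nw}$.

\subsection{Example 1: Polynomial Metrics}
This example is stable because a certain product is nonnegative. A certificate must then resemble a function with a corner, which a polynomial of low degree cannot do.

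\begin{theorem}[Limit of polynomial metrics]\label{thm:poly}
Let $n\ge2$, let $d\ge2$ be even, and suppose that $\Lambda\ge6n\log(4d)$. There is a periodic $\rho$-stable model for which the metrics of degree $d$ do not certify
\[
\theta=\log(4d)\,(6n/\Lambda)^{n-1}.
\]
\end{theorem}
\begin{IEEEproof}
Let $K=\log(4d)\le w/2$. The program is $P_n$ with $Q_{n-1}$ run twice, and the marked time lies between the two runs. A period maps $x$ to $(1-uu')x_ne_n$ with $u,u'\in[0,1]$, so the program is bounded. Write $\bar u=\bar u_{n-1}$ and $u_\pm=\bar ue^{\pm K}$. By Lemma~\ref{lem:amp}, each run attains every factor in $[u_-,u_+]$ with $|\delta|\le\theta$. Moreover, $p\le6e^{2w(n-1)}$ and $e^w\ge64$, so
\[
8\eta p\le48e^{-nw}e^{-2w}\le\bar u^2.
\]

Suppose that $\theta$ is certified. Take $V$ and $c$ from Lemma~\ref{lem:embed} with $x_\circ=e_n$, and consider the polynomial
\[
\phi(a)=\bigl(V(ae_{n-1}+e_n)/c\bigr)^d.
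\]
Since $d\bar u^2\le1$, property (i) gives $\phi\le e^{4\eta pd}\le1+d\bar u^2$ on $[u_-,u_+]$. Property (ii) gives, for every real $a$,
\begin{equation}\label{eq:corner}
\phi(a)\ge(1-u_\pm a)^d\ge1-du_\pm a.
\end{equation}
The choice $u_-$ shows that $\phi\ge1-d\bar u^2$ on $[u_-,u_+]$. Hence
\[
q(s):=\frac{\phi(u_+s)-1}{d\bar u^2}
\]
has degree at most $d$ and satisfies $|q|\le1$ on $[e^{-2K},1]$, which contains $[d^{-2},1]$. The extremal growth property of the Chebyshev polynomial $\mathsf T_d$ then gives
\[
q(-d^{-2})\le\mathsf T_d\Bigl(1+\frac{16}{3d^2}\Bigr)\le\cosh\sqrt{32/3}<14.
\]
However, the choice $u_+$ in~\eqref{eq:corner} gives $q(-d^{-2})\ge e^{2K}/d^2=16$, a contradiction.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:poly} together settle the order for polynomial metrics.

\begin{corollary}[Sharp law]
Fix $n\ge2$ and an even $d\ge2$. As $\rho\to1$, the supremum of the fractions that the metrics of degree $d$ certify for every $\rho$-stable model is $\Theta(\Lambda^{1-n})$.
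\end{corollary}

\subsection{Example 2: Semialgebraic Metrics}
A nonsmooth metric can represent one corner. We now give up one level of amplification to force many corners.

\begin{theorem}[Limit of metrics of bounded complexity]\label{thm:semi}
Let $n\ge3$, let $D\ge2$ be an integer, and suppose that $\Lambda\ge18n\log(11D)$. There is a periodic $\rho$-stable model for which the metrics of complexity $D$ do not certify
\[
\theta=3\log(11D)\,(6n/\Lambda)^{n-2}.
\]
\end{theorem}
\begin{IEEEproof}
Put $m=2D$, $\tau=1/(64m^3)$, and $K=3\log(11D)\le w/2$, so that $2e^{-K}\le\tau$. In the plane spanned by $e_{n-1}$ and $e_n$, let $\nu$ be the norm whose unit ball is a regular $2m$-gon inscribed in the unit circle. Index its vertices $v_i$ cyclically. Let $y_i$ be the functional that equals one on the edge $[v_{i-1},v_i]$, and define the \emph{gates}
\[
U_i(u)=uI+(1-u)v_iy_i,\qquad u\in[0,1].
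\]
They are nonexpansive in $\nu$.

\emph{The program.} The gate $U_i(u)$ fixes $v_i$ and multiplies $\ker y_i$ by $u$. We implement it by a change of basis in the plane, $r=\lceil1/\bar u_{n-2}\rceil$ runs of $P_{n-1}$, and the inverse change of basis. Since $1\le r\bar u_{n-2}\le2$,
\begin{align*}
(1-\bar u_{n-2}e^K)^r&\le\exp(-e^K)\le\tau,\\
(1-\bar u_{n-2}e^{-K})^r&\ge1-2e^{-K}\ge1-\tau.
\end{align*}
By Lemma~\ref{lem:amp}, every $u\in[\tau,1-\tau]$ is attained with $|\delta|\le\theta$. The full uncertainty keeps $u$ in $[0,1]$.

A \emph{sweep} applies $U_1,\ldots,U_{4m}$. The period consists of two sweeps, with the marked time between them. This program is bounded and has $p\le24me^{2w(n-1)}$, so
\[
4\eta p\le96me^{-2K}\le1/(2m^2).
\]

\emph{Steering.} Let $\varepsilon=8m\tau=1/(8m^2)$. We claim that if $\nu(v)=\nu(v')=1$, then a sweep with $|\delta|\le\theta$ can take $v$ to $\lambda v'$ with $|\lambda|\ge1-\varepsilon$.

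Suppose that $v\in[v_{i-1},v_i]$ with $1\le i\le2m$. Start with all gate parameters equal to one, and lower those of the gates $i,\ldots,i+2m$ to zero, one after another. The image of $v$ moves continuously around the whole boundary of the polygon. Now replace every parameter $u$ by $\tau+(1-2\tau)u$. Each gate changes by at most $2\tau$ in operator norm, so the curve moves by at most $\varepsilon$ in $\nu$. A norm-one functional that vanishes on $v'$ takes the values $\pm1$ on the original curve. It therefore changes sign on the new curve, and a zero of it gives the required point.

\emph{Counting crossings.} Suppose that $\theta$ is certified, and take $V$ and $c$ from Lemma~\ref{lem:embed} with $x_\circ=v_1$. By the steering claim,
\[
c(1-\varepsilon)\le V(v)\le ce^{4\eta p}/(1-\varepsilon)\quad\text{if }\nu(v)=1.
\]
Thus $c'\nu\le V\le c'e^{1/m^2}\nu$ on the plane, where $c'=c(1-\varepsilon)$. On the Euclidean unit circle, $\nu$ equals one at the vertices and equals $1/\cos(\pi/2m)>e^{1/m^2}$ midway between them. Hence the circle of radius $e^{-1/m^2}/c'$ has $4m=8D$ points that lie alternately inside and outside $\{V\le1\}$.

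On a circle, a polynomial of degree $d$ either vanishes identically or has at most $2d$ zeros. The polynomials that describe $\{V\le1\}$ therefore split the circle into at most $4D$ points and arcs, on each of which membership is constant. This is incompatible with $8D$ alternating points.
\end{IEEEproof}

The next corollary describes the complexity needed to avoid a vanishing fraction.

\begin{corollary}[Price of a constant fraction]
Let $n\ge3$ and $\theta_0\in(0,1]$. If the metrics of complexity $D\ge2$ certify $\theta_0$ for every $\rho$-stable model, then $11D>\eta^{-\theta_0/(18n)}$. Conversely, any $D\ge2(1+4/\eta)^n$ suffices for $\theta_0=1$.
\end{corollary}
\begin{IEEEproof}
If the first inequality fails, Theorem~\ref{thm:semi} applies and gives a fraction $\theta\le\theta_0$ that is not certified. For the converse, let $V_k(x)=\max_y|yx|$ over an $(\eta/2)$-net of the dual ball of $\|\cdot\|_k$ with at most $(1+4/\eta)^n$ points. Then $(1-\eta/2)\|x\|_k\le V_k(x)\le\|x\|_k$, and~\eqref{eq:extremal} gives~\eqref{eq:cert} with $\sqrt\beta=\rho/(1-\eta/2)<1$.
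\end{IEEEproof}

\begin{remark}[A single nonlinear system]
Both theorems use only the perturbations $\delta\Delta e_1e_1^\top$ with $|\delta|\le\theta$. All of these occur, for $|x_1|\le\pi/2$, as Jacobian deviations of
\[
F_k(x)=\Phi_kx+\theta\Delta(1-\cos x_1)e_1.
\]
This smooth system is globally incrementally stable at the rate $\rho$, and it remains so when its nonlinearity is multiplied by $1/\theta$. It has no horizon-uniform certificate in the corresponding class on a domain that contains the segment between $\pm\frac\pi2e_1$. Exact knowledge of the Jacobian therefore does not remove the obstruction.
\end{remark}

\subsection{Example 3: The Eigenvalue-Ratio Tests}
At the fraction $\theta$, the test in~\cite[Corollary~1]{nakka} requires $\sigma_k+s_k<1$ for all $k<N$, where
\[
\sigma_k=\|M_{k+1}^{1/2}\Phi_kM_k^{-1/2}\|_2,\quad
s_k=\theta\Delta_k\sqrt{\tfrac{\lambda_{\max}(M_{k+1})}{\lambda_{\min}(M_k)}}.
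\]
The test in~\cite[Proposition~1]{nakka} implies this one, because $\sigma_k$ is at most $\|\Phi_k\|_2$ times the same square root. The following proposition shows that both tests can lose far more than quadratic metrics do.

\begin{proposition}[Limit of the tests]\label{prop:test}
For $\eta\le1/4$, the stationary model on $\R^3$ with
\[
\Phi=\frac1{4\eta}e_1e_2^\top+(1-2\eta)e_3e_3^\top,\qquad\Delta=\frac\eta2
\]
is $\rho$-stable. If quadratic metrics with bounds independent of $N$ pass either test for every $N$, then $\theta\le16\eta$.
\end{proposition}
\begin{IEEEproof}
On the unit ball of $\max\{|x_1|,|x_2|/(2\eta),|x_3|\}$, we have $\|Ex\|_2\le\eta$. After one step, the three terms are at most $\frac12+\eta$, $\frac12$, and $1-\eta$. This proves $\rho$-stability.

Write $|x|_k=\sqrt{x^\top M_kx}$. From $\sigma_{k+1}\le1$, we obtain $|e_2|_{k+1}\ge|e_1|_{k+2}/(4\eta)$. Hence, for $k\le N-2$,
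\begin{align*}
\sigma_k&\ge(1-2\eta)\frac{|e_3|_{k+1}}{|e_3|_k},\\
s_k&\ge\theta\Delta\frac{|e_2|_{k+1}}{|e_1|_k}\ge\frac\theta8\,\frac{|e_1|_{k+2}}{|e_1|_k}.
\end{align*}
Average $\sigma_k+s_k<1$ over $k$, and bound each arithmetic mean from below by the geometric mean. The ratios telescope, so letting $N\to\infty$ gives $1-2\eta+\theta/8\le1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
We determined how far the contraction verification of CS-MPC can be improved with state-independent, horizon-uniform metrics in a fixed dimension. Its tests can be limited to a fraction of order $1-\rho$ of a tolerable Jacobian deviation. A closed-form quadratic metric always attains the order $\Lambda^{1-n}$, and no fixed polynomial degree does better in the worst case. For $n\ge3$, semialgebraic metrics of bounded complexity gain at most one further factor of $\Lambda$.

We have not determined whether that last factor can be gained, or whether the dependence on $\log d$ is sharp. Examples 1 and 2 use singular Jacobians whose norms grow as $\rho\to1$, so the exponents may be smaller for finely sampled systems with bounded coefficients. Our lower bounds do not cover state-dependent metrics.

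\appendix[Proofs of the Excitation and Volume Lemmas]
\begin{IEEEproof}[Proof of Lemma~\ref{lem:excite}]
We use induction on $n$, where $n=0$ is trivial. Discard the zero vectors, and let $h_t(c)=\sum_{j\le t}|cb_j|$. Set $t_{-1}=0$ and $t_0=1$. Let $t_{r+1}$ be the first $t$ such that $h_t(c)\ge2h_{t_r}(c)$ for all $c$. If there is none, set $t_{r+1}=m+1$ and stop.

Fix $r$ with $t_r\le m$, and let $\mathcal I_r=\{j:t_{r-1}<j<t_{r+1}\}$. By the choice of $t_{r+1}$, some functional $c_0$ satisfies $h_{t_{r+1}-1}(c_0)<2h_{t_r}(c_0)$. The vector
\[
v=\sum_{t_{r-1}<j\le t_r}\operatorname{sgn}(c_0b_j)\,b_j
\]
has $c_0v\ge h_{t_r}(c_0)/2>h_{t_{r+1}-1}(c_0)/4$. For $j\in\mathcal I_r$, we can therefore write $b_j=b_j'+\lambda_jv$ with $b_j'\in\ker c_0$ and $\sum_j|\lambda_j|\le4$.

Apply the induction hypothesis to the vectors $b_j'$. For $t_r\le t<t_{r+1}$, with the sums taken over $t_{r-1}<j\le t$, we obtain
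\begin{align*}
\E\Big|\sum\sigma_jcb_j\Big|&\ge\kappa_{n-1}\sum|cb_j|-8|cv|\\
&\ge\tfrac12\kappa_{n-1}h_t(c)-8|cv|.
\end{align*}
On $\mathcal I_r$, use this $\sigma$ with probability $1/9$. Otherwise, use the coefficients that define $v$, followed by zeros and multiplied by one random sign. For this symmetric mixture, the expectation is at least $\kappa_{n-1}h_t(c)/18$.

The sets $\mathcal I_r$ whose indices have the same parity are disjoint. Choose a parity uniformly, use independent mixtures on the sets of that parity, and put $\sigma_j=0$ elsewhere. Adding an independent mean-zero term does not decrease an expected absolute value. Each $t$ therefore receives at least $\kappa_{n-1}h_t(c)/36$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:volume}]
By~\eqref{eq:chain} with a suitable sign of $y$, we have $\sum_i|yb_i||c_ix|\le1$ on the unit balls. Applying~\eqref{eq:span} to both variables gives $a\le n^2$.

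The volume bound is trivial if $A$ is singular. Otherwise, identify the two spaces through $A$, so that $\mathcal B\subseteq\mathcal B'$. Denote the two norms by $\|\cdot\|$ and $\|\cdot\|'$. Let $a'\ge a$ be the activity computed entirely in $\|\cdot\|'$, and let $y_x$ be the gradient of $\|\cdot\|'$, which exists almost everywhere. Then~\eqref{eq:chain} gives
\[
\|x\|\ge\|x\|'+S(x),\qquad S(x):=\sum_i|y_xb_i||c_ix|,
\]
and $S(x)\le a'\|x\|'$.

Let $x$ have the density $e^{-\|x\|'}/(n!\vol\mathcal B')$. Its radius $\|x\|'$ has mean $n$ and is independent of its direction. Polar integration yields
\begin{equation}\label{eq:polar}
\frac{\vol\mathcal B}{\vol\mathcal B'}=\E\Bigl(\frac{\|x\|'}{\|x\|}\Bigr)^n\le1-\frac{\E S}{n(1+a')},
\end{equation}
where we used $(1+s)^{-n}\le1-s/(1+a')$ for $0\le s\le a'$.

It remains to bound $\mu:=\E|y_xb||cx|$ from below when $\|b\|'=\|c\|'=1$. Integration by parts gives $\E[(y_xb)\varphi]=\E[\partial_b\varphi]$ for the two locally Lipschitz functions used next. The choice $\varphi=cx$ gives $|cb|\le\mu$. Take a functional $\ell$ with $\|\ell\|'=\ell b=1$. The choice $\varphi=|cx|\tanh(\ell x)$ then gives
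\[
\E\bigl[|cx|\operatorname{sech}^2(\ell x)\bigr]\le\mu+|cb|\le2\mu.
\]
Choose $v$ with $\|v\|'=cv=1$. On the set $\frac23v+\frac13\mathcal B'$, both factors in this expectation are at least $1/3$. This set has probability at least $1/(e\,3^nn!)$. Hence $\mu\ge\mu_n:=1/(18e\,3^nn!)$, and so $\E S\ge\mu_na'$. Finally, $a'/(1+a')\ge a/(1+n^2)$, so~\eqref{eq:polar} proves the lemma with $\gamma_n=\mu_n/(n(1+n^2))$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{ls} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, 1998.
\bibitem{nakka} Y. K. Nakka, ``CS-MPC: Contraction-certified sampling-based MPC for nonlinear systems under uncertainty,'' arXiv preprint, Nov. 2026.
\bibitem{kpz} P. P. Khargonekar, I. R. Petersen, and K. Zhou, ``Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.
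\bibitem{hip} D. Hinrichsen, A. Ilchmann, and A. J. Pritchard, ``Robustness of stability of time-varying linear systems,'' \emph{J. Differential Equations}, vol.~82, 1989.
\bibitem{meg} A. Megretski, ``How conservative is the circle criterion?'' in \emph{Open Problems in Mathematical Systems and Control Theory}. Springer, 1999.
\bibitem{rump} S. M. Rump, ``Conservatism of the circle criterion---solution of a problem posed by A. Megretski,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
\bibitem{meg2} A. Megretski, ``The answer in Problem 3 of [1] is negative,'' online note, Mar. 2001.
\bibitem{treil} S. Treil, ``The gap between complex structured singular value $\mu$ and its upper bound is infinite,'' preprint.
\bibitem{fs} F. Forni and R. Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{mbc} P. Mason, U. Boscain, and Y. Chitour, ``Common polynomial Lyapunov functions for linear switched systems,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006.
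\bibitem{aj} A. A. Ahmadi and R. M. Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~21, 2016.
\bibitem{ms} E. F. Moore and C. E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, 1956.
\bibitem{valiant} L. G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol.~5, 1984.
\bibitem{bl} M. Ben-Or and N. Linial, ``Collective coin flipping, robust voting schemes and minima of Banzhaf values,'' in \emph{Proc. FOCS}, 1985.
\bibitem{bv} J. Brody and E. Verbin, ``The coin problem and pseudorandomness for branching programs,'' in \emph{Proc. FOCS}, 2010.
\bibitem{stein} J. Steinberger, ``The distinguishability of product distributions by read-once branching programs,'' in \emph{Proc. CCC}, 2013.
\bibitem{svw} T. Steinke, S. Vadhan, and A. Wan, ``Pseudorandomness and Fourier-growth bounds for width-3 branching programs,'' \emph{Theory of Computing}, vol.~13, 2017.
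\bibitem{chrt} E. Chattopadhyay, P. Hatami, O. Reingold, and A. Tal, ``Improved pseudorandomness for unordered branching programs through local monotonicity,'' in \emph{Proc. STOC}, 2018.
\bibitem{rs} G.-C. Rota and G. Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, 1960.
\end{thebibliography}
\end{document}
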